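# ONE VECTOR BRACKETS THE BAR: A SHORTER PROOF OF WHAT A CORRELATION CERTIFIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation an evaluator needs before it can be trusted to pick a policy per task can be bracketed from each task's top-two margin and range. That bracket is the main theorem of *Correlation Does Not Certify a Policy Choice*, whose proof solves a piecewise quadratic minimisation for each side and treats the equality cases separately.

This note proves both sides with one explicit vector $w_n$. At $n=K$, the number of policies, adding the vector to a task's outcomes puts a chosen policy on top. At $n=3$, the Cauchy–Schwarz inequality shows that no shorter vector can do so. The two endpoints are thus one formula at two sizes, and the exact costs needed for the equality cases come from the same argument. No projection onto a cone is computed. Every clause of the theorem is recovered under the original hypotheses.

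## 1 Introduction

Four policies succeed on a task at rates $(.9,.8,.7,.1)$. How much squared error does an evaluator need to put the last one on top? Adding $(-.25,-.15,-.15,.55)$ does it, so $.41$ is enough. The vector $(-.3,-.2,0,.5)$ has squared length $.38$ and inner product $-.38$ with the true rates. Its inner product with any scores that put the last policy on top is nonnegative, so $.38$ is needed. The two vectors come from one formula, and this calculation in general form is the core of the proof.

The theorem belongs to Anonymous (2026), called *the source* below. It is stated there in two halves, Theorem 1 (necessary side) and Theorem 2 (sufficient side), which Corollary 1 joins. I keep that numbering and notation.

**Two costs are one formula.** The source prices a mistake from below by a function $h_t$ and from above by a number $u_t$, each defined by cases. Both are values of

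$$H_n(g,\ell)=\frac{\ell^2}{2}+\Big(\frac12-\frac1n\Big)(\ell-2g)_+^2, \tag{1}$$

where $x_+=\max\{x,0\}$. The first has $n=3$ and the second $n=K$. The two terms of (1) are the squared lengths of two orthogonal vectors, whose sum is $w_n$.

Section 2 fixes the setting, Sec. 3 states the results, and Sec. 4 compares the two proofs. App. A proves every statement without appeal to any result of the source.

## 2 What a correlation allows

**Setting.** Let $p\in[0,1]^{K\times T}$ be a nonconstant table, the *board*, holding the outcomes of $K\ge2$ policies on $T$ tasks. Put $S=\sum_{i,t}(p_{it}-\bar p)^2>0$, with $\bar p$ the mean entry. Sort column $t$ as $p_{(1)t}\ge\dots\ge p_{(K)t}$. A policy is a *leader*, a *runner-up* or a *bottom policy* if its outcome is $p_{(1)t}$, $p_{(2)t}$ or $p_{(K)t}$ respectively. The *middle entries* are $p_{(2)t},\dots,p_{(K-1)t}$. The *margin* is $g_t=p_{(1)t}-p_{(2)t}$ and the *range* is $L_t=p_{(1)t}-p_{(K)t}$.

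On task $t$, policy $i$ has *loss* $p_{(1)t}-p_{it}$, which lies in $\{0\}\cup[g_t,L_t]$. Its *cost* $d_t(i)$ is the squared Euclidean distance from column $t$ to the cone $\{y\in\mathbb R^K:y_i\ge y_j\text{ for all }j\}$.

A *choice* $a$ takes one policy $a(t)$ per task, and *concedes* the tasks where the loss is positive. Its regret $R(a)$ is its mean loss. The score tables that can produce $a$ form the product $\mathscr C_a$ of the corresponding cones, at squared distance $d(a)=\sum_t d_t(a(t))$ from $p$. Constant tables lie in $\mathscr C_a$, so $d(a)\le S$.

Fix $\varepsilon\ge0$ and assume throughout, as the source's theorems do, that $\sum_tL_t>T\varepsilon$. Some choice then has regret above $\varepsilon$. Define

$$d_\varepsilon=\min\{d(a):R(a)>\varepsilon\},\qquad r_\varepsilon=\sqrt{1-d_\varepsilon/S}. \tag{2}$$

The number $r_\varepsilon$ is the *bar*. The following known fact explains the name, though the bracket does not depend on it.

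**Proposition 1.** *Every nonconstant $y\in\mathscr C_a$ has $\operatorname{corr}(y,p)\le\sqrt{1-d(a)/S}$. If $d(a)<S$, some such $y$ attains the bound.*

A correlation above $r_\varepsilon$ therefore keeps the regret within $\varepsilon$, however the evaluator's ties are broken.

## 3 Both sides of the bar, from one vector

**Lemma 1 (two-sided cost).** *If policy $i$ has loss $\ell$ on task $t$, then*

$$H_3(g_t,\ell)\ \le\ d_t(i)\ \le\ H_K(g_t,\ell).$$

*The upper bound is attained if every policy other than $i$ and one leader is a runner-up.*

List policy $i$ first, a leader second, and the rest in decreasing order. With $z=(\ell-2g_t)_+$ and $2\le n\le K$, the vector behind the lemma is

$$w_n=\frac{\ell}{2}\,(1,-1,0,\dots,0)+\frac{z}{2n}\,\big(n-2,\ n-2,\ \underbrace{-2,\dots,-2}_{n-2},\ 0,\dots,0\big). \tag{3}$$

Its first part brings policy $i$ level with the leader. Its second lifts that pair against the next $n-2$ policies. Lifting the pair against everyone always suffices, while the runner-up must be reckoned with in any case. This is why the two sizes are $K$ and $3$.

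Now put

$$h_t(\ell)=H_3(g_t,\ell),\qquad u_t=H_K(g_t,L_t).$$

These are the source's quantities. The only branch that looks different there is $u_t$ for $L_t>2g_t$, and expanding the squares gives

$$(K-2)g^2+L^2-\frac{((K-2)g+L)^2}{K}=\frac{L^2}{2}+\Big(\frac12-\frac1K\Big)(L-2g)^2 .$$

**Theorem 1 (necessary side).** *Let*

$$D^+(\varepsilon)=\min\Big\{\tfrac12\sum_{t\in U}g_t^2+\sum_{t\in B}u_t\ :\ U\cap B=\emptyset,\ \sum_{t\in U}g_t+\sum_{t\in B}L_t>T\varepsilon\Big\}. \tag{4}$$

*(i) $d_\varepsilon\le D^+(\varepsilon)$, and so $r_\varepsilon\ge\sqrt{(1-D^+(\varepsilon)/S)_+}$.*

*(ii) A bottom policy costs exactly $u_t$ if $L_t\le2g_t$. For any $L_t$, it costs $u_t$ after the middle entries are raised to the runner-up.*

*(iii) $d_\varepsilon=D^+(\varepsilon)$ if and only if some minimiser of (2) takes, on each task it concedes, a runner-up or a bottom policy of cost $u_t$. This always holds for $K\le3$.*

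The bound prices actual choices by the upper half of Lemma 1. The lower half applies to every choice and gives the other side.

**Theorem 2 (sufficient side).** *With $f_t(\ell)=\ell\max\{g_t,\ell\}$, let*

$$D^{\rm disc}(\varepsilon)=\min\Big\{\sum_th_t(\ell_t):\ \ell_t\in\{0\}\cup[g_t,L_t],\ \sum_t\ell_t\ge T\varepsilon\Big\}, \tag{5}$$

$$D^-(\varepsilon)=\tfrac12\min\Big\{\sum_tf_t(\ell_t):\ \ell_t\in[0,L_t],\ \sum_t\ell_t\ge T\varepsilon\Big\}. \tag{6}$$

*(i) $D^-(\varepsilon)\le D^{\rm disc}(\varepsilon)\le d_\varepsilon$, and so $r_\varepsilon\le\sqrt{1-D^{\rm disc}(\varepsilon)/S}\le\sqrt{1-D^-(\varepsilon)/S}$.*

*(ii) The convex program (6) is solved by water-filling. Define the levels of task $t$ at price $\lambda\ge0$ by*

$$X_t(\lambda)=\begin{cases}\{0\},&\lambda<g_t,\\ [0,g_t],&\lambda=g_t,\\ \big\{\min\{L_t,\max\{g_t,\lambda/2\}\}\big\},&\lambda>g_t.\end{cases}$$

*There is a least price at which levels $x_t\in X_t(\lambda)$ can sum to $T\varepsilon$. At that price, the vectors of levels with this sum are exactly the minimisers of (6).*

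**Corollary 1.** *The bar satisfies*

$$\sqrt{(1-D^+(\varepsilon)/S)_+}\ \le\ r_\varepsilon\ \le\ \sqrt{1-D^{\rm disc}(\varepsilon)/S}.$$

*Both endpoints depend only on the margins, the ranges, $K$ and $S$. For $K\le3$ the left endpoint equals $r_\varepsilon$.*

## 4 What the shorter proof removes

The work in the theorem lies in pricing a single column. The source writes that price as the minimum of a sum of squared hinges over a pooling level (its equation (8)), and then returns to this minimisation for each fact it needs. Table 1 lists those steps.

*Table 1: The facts about one column that the theorem needs, and how each proof obtains them.*

| Fact | The source | This note |
|---|---|---|
| Lower cost $h_t$ | Discard hinges, then minimise on three pieces | Cauchy–Schwarz with $w_3$ |
| Upper cost $u_t$ | Prove monotonicity in the entries, raise the column, minimise again | Add $w_K$ |
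| A runner-up costs $g_t^2/2$ | An equality criterion, from stationarity and strict convexity | $H_3=H_K$ |
| A bottom policy costs $u_t$ when $L_t\le2g_t$ | Compare two differentiable objectives that agree on a half-line | $H_3=H_K$ |

The new proof never asks which entries the nearest point of the cone pools. It checks a squared length, an inner product and some signs. The remaining steps, summing over tasks and solving (6), were already routine, and App. A follows the source for them.

**The same vector gives sharpness.** Beside its theorems, the source shows that the two programs cannot be improved from the data they read, apart from one boundary case. Its extremal boards can also be checked with (3).

**Proposition 2.** *Among boards with the same $K$, margins and ranges as $p$, the maximum of $d_\varepsilon$ is $D^+(\varepsilon)$. If $K\ge4$, the infimum is $D^{\rm disc}(\varepsilon)$, provided some minimiser of (5) has $\sum_t\ell_t>T\varepsilon$ or has $0<\ell_t<L_t$ for some $t$.*

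## 5 Related work

The theorems, the lower half of Lemma 1 and its upper half for bottom policies are due to Anonymous (2026), whose proof of the bracket is the only earlier one I know. The closest other work is Viola (2026). It uses the same cones, identifies each cost as an isotonic regression under the simple tree order (Robertson et al., 1988), and bounds the regret from the correlation and $K$ alone. I have consulted its opening sections, which do not state the bracket, but not its appendices. Both papers rest Proposition 1 on the decomposition of Moreau (1962). The regression argument used here is standard, and Viola also describes it.

The devices behind Lemma 1 are classical. Bounding a distance above by a feasible point and below by a separating functional is the easy half of minimum-norm duality (Luenberger, 1969). Replacing an order restriction by a single contrast goes back at least to Abelson & Tukey (1963), and Mukerjee et al. (1987) use contrasts for the tree order. The two parts of $w_3$ are multiples of the first two Helmert contrasts. Water-filling is textbook material (Boyd & Vandenberghe, 2004). What this note adds is the common formula (1) and the vector (3), which serves as the feasible displacement at one size and the separating functional at the other.

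## 6 Scope and limitations

The endpoints are the source's and are no tighter. Programs (4) and (5) remain combinatorial. The source's rank-violation conversion, limit results and empirical audit are separate from the bracket and are not revisited. The proofs here use no computation and have not been machine-checked.

## A Proofs

### A.1 The meaning of the bar

*Proof of Proposition 1.* For nonconstant $y$ with $r=\operatorname{corr}(y,p)$, least squares gives

$$\min_{\alpha\ge0,\ \beta\in\mathbb R}\|\alpha y+\beta\mathbf 1-p\|^2=S(1-r_+^2).$$

If $y\in\mathscr C_a$, all these tables $\alpha y+\beta\mathbf 1$ lie in $\mathscr C_a$. Hence $d(a)\le S(1-r_+^2)$, which gives the bound. If $d(a)<S$, the point $y$ of $\mathscr C_a$ nearest to $p$ is nonconstant, and taking $\alpha=1$, $\beta=0$ gives $S(1-r_+^2)\le d(a)<S$. So $r>0$ and equality holds. □

### A.2 The bracket

*Proof of Lemma 1.* Write $g=g_t$, $z=(\ell-2g)_+$ and $H_n=H_n(g,\ell)$. If $\ell=0$, all three quantities in the lemma vanish, so let $\ell>0$. Order the policies as in (3). Shifting a column by a constant does not change its distance from the cone, so take the column to be

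$$v=(-\ell/2,\ \ell/2,\ v_3,\dots,v_K),\qquad v_j\le \ell/2-g\le z/2\quad(j\ge3).$$

The two parts of (3) are orthogonal, so

$$\|w_n\|^2=\frac{\ell^2}{2}+\frac{z^2}{4n^2}\big(2(n-2)^2+4(n-2)\big)=\frac{\ell^2}{2}+\frac{n-2}{2n}z^2=H_n>0 .$$

*Upper bound.* The first two entries of $v+w_K$ equal $z/2-z/K$. Each other entry is $v_j-z/K\le z/2-z/K$. So $v+w_K$ lies in the cone, and $d_t(i)\le H_K$.

*Lower bound.* Suppose that

$$z=0\qquad\text{or}\qquad v_3=\dots=v_n=z/2. \tag{7}$$

Then $\langle w_n,v\rangle=-\ell^2/2-(n-2)z^2/(2n)=-H_n$. The entries of $w_n$ sum to zero, and all but the first are nonpositive, the second because $z\le\ell$. So every $y$ in the cone satisfies $\langle w_n,y\rangle=\sum_{j\ge2}(w_n)_j(y_j-y_1)\ge0$. By Cauchy–Schwarz,

$$H_n\le\langle w_n,\,y-v\rangle\le\sqrt{H_n}\,\|y-v\|,$$

and therefore $d_t(i)\ge H_n$.

If $z=0$, all the $H_n$ coincide and the lemma follows. If $z>0$, then $\ell>g$, so policy $i$ is not a runner-up. Hence $K\ge3$ and $v_3=\ell/2-g=z/2$, which is (7) for $n=3$. If policies $3,\dots,K$ are all runners-up, (7) also holds for $n=K$. □

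*Proof of Theorem 1.* The two bounds of Lemma 1 coincide when $\ell\le2g_t$. So a runner-up costs $g_t^2/2$, and a bottom policy costs at most $u_t$, with equality if $L_t\le2g_t$. Raising the middle entries to the runner-up preserves $g_t$ and $L_t$, so the lemma's last clause completes (ii).

Program (4) is feasible, with $B$ the set of all tasks. Given an optimal $(U,B)$, let $a$ take a runner-up on $U$, a bottom policy on $B$ and a leader elsewhere. Then $R(a)>\varepsilon$, so

$$d_\varepsilon\le d(a)\le D^+(\varepsilon),$$

which proves (i).

If the two ends are equal, $a$ minimises (2) and costs exactly $u_t$ on each $t\in B$, so it has the form in (iii). Conversely, given a minimiser of that form, put in $U$ the tasks it concedes to a runner-up and in $B$ the other tasks it concedes. This pair is feasible for (4) with value $d_\varepsilon$, so $D^+(\varepsilon)\le d_\varepsilon$. For $K\le3$, every policy is a leader, a runner-up or a bottom policy, and any middle entry already equals the runner-up. By (ii), every choice then has the required form. □

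*Proof of Theorem 2.* (i) The losses $\ell_t$ of a minimiser of (2) are feasible for (5), and Lemma 1 gives $d_\varepsilon\ge\sum_th_t(\ell_t)\ge D^{\rm disc}(\varepsilon)$. Any point feasible for (5) is feasible for (6) and has $f_t(\ell_t)/2=\ell_t^2/2\le h_t(\ell_t)$. So $D^-(\varepsilon)\le D^{\rm disc}(\varepsilon)$.

(ii) The continuous function $f_t(\ell)-\lambda\ell$ has slope $g_t-\lambda$ on $(0,g_t)$ and $2\ell-\lambda$ on $(g_t,L_t)$. Its set of minimisers on $[0,L_t]$ is therefore $X_t(\lambda)$.

The total $A(\lambda)=\sum_t\max X_t(\lambda)$ is nondecreasing and right-continuous, and it reaches $\sum_tL_t>T\varepsilon$ at $\lambda=2\max_tL_t$. Take the least $\lambda\ge0$ with $A(\lambda)\ge T\varepsilon$; at any lower price the levels fall short. The sum $\sum_t\min X_t(\lambda)$ is the left limit of $A$ at $\lambda$, or zero if $\lambda=0$, so it is at most $T\varepsilon$. Each $X_t(\lambda)$ is an interval, so some levels $x_t$ sum to $T\varepsilon$. For any such $x$ and any $\ell$ feasible for (6),

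$$\sum_tf_t(\ell_t)-\sum_tf_t(x_t)\ \ge\ \lambda\Big(\sum_t\ell_t-T\varepsilon\Big)\ \ge\ 0,$$

so $x$ is a minimiser. If $\ell$ is one too, both inequalities are equalities. The first forces $\ell_t\in X_t(\lambda)$ for all $t$. The second forces $\sum_t\ell_t=T\varepsilon$ when $\lambda>0$, and when $\lambda=0$ every level is zero, so $\ell=x$. □

*Proof of Corollary 1.* Combine part (i) of each theorem, and use Theorem 1(iii) for $K\le3$. Programs (4) and (5) involve only $\varepsilon$, the margins, the ranges and $K$. □

### A.3 Sharpness

*Proof of Proposition 2.* The theorems place $d_\varepsilon$ in $[D^{\rm disc}(\varepsilon),D^+(\varepsilon)]$ on every such board. On the board with all middle entries raised to the runner-up, every choice has the form in Theorem 1(iii), so $d_\varepsilon=D^+(\varepsilon)$.

For the infimum, take the stated minimiser $\ell$. If its sum is exactly $T\varepsilon$, slightly increase a coordinate with $0<\ell_t<L_t$. This changes $\sum_th_t(\ell_t)$ by arbitrarily little. On each task with $\ell_t>0$, keep the top outcome, give the policies losses $(\ell_t,0,g_t,L_t,\dots,L_t)$, and choose the first. Since $K\ge4$, the margin and range are preserved. Choose a leader on the other tasks.

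In the coordinates of the proof of Lemma 1, the first two entries of $v+w_3$ on a conceded task equal $z/6$. The third is at most $z/2-z/3=z/6$, and the rest are negative. So $v+w_3$ lies in the cone and the task costs at most $h_t(\ell_t)$. The choice has regret above $\varepsilon$, so $d_\varepsilon\le\sum_th_t(\ell_t)$, which equals or is arbitrarily close to $D^{\rm disc}(\varepsilon)$. □
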